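# An exact bootstrap for dependency graphs by Stein's method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X_1,\dots,X_n$ be random vectors with a known bound and a known dependency graph whose neighborhoods have at most $\gamma$ vertices. We construct from the data a randomized pair $(\Sigma^*,\xi^*)$ such that, whenever the $X_i$ have mean zero, the law of $\xi^*$ given $\Sigma^*$ is exactly $N(0,\Sigma^*)$. Bootstrap $p$-values computed from this pair are exactly uniform for every statistic, graph and sample size. If the dimension is fixed, the sum has covariance $O(n)$ and $\gamma=o(n^{1/3})$, then $\xi^*$ is within $o_P(\sqrt n)$ of the sum, also under local alternatives. The construction extends to asymptotically equicontinuous empirical processes of bounded functions with bounded second moments. The cube root is sharp in the worst case over graphs. For $\gamma$ above an absolute constant, the minimax error in estimating the law of a centered sum of variance at least $n$ has order $\min\{1,\sqrt{\gamma^3/n}\}$.

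## 1. Overview

Holmes and Reinert [10] used Stein's method to give finite sample bounds for the bootstrap, including the case of observations with a known dependency graph. With neighborhoods of size $\gamma$, their Gaussian approximation for the empirical measure has error of order $\gamma^2/\sqrt n$. Their procedure resamples whole neighborhoods. It reproduces the covariance for disjoint cliques, but needs a separate adjustment in their other examples. This leaves two questions. How accurate can a bootstrap be on an arbitrary graph, and how large may the neighborhoods be?

We show that, for bounded observations, the error in the level can be zero. Suppose that the mean, or the marginal law, is specified by the hypothesis under test. A randomized modification of the centered sum, or of the empirical process, is then *exactly exchangeable* with its Gaussian bootstrap replicates. Nothing else about the joint law need be known beyond the bound and the graph. At the usual $\sqrt n$ scale the modification is asymptotically negligible when $\gamma=o(n^{1/3})$, provided, in the case of processes, that equicontinuity holds.

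We also show that when $\gamma$ is of order $n^{1/3}$ or larger, there are graphs on which no bootstrap is even uniformly consistent. So, in the worst case over graphs, exactness and consistency have the same threshold. The least favorable laws are small perturbations of the field of Diaconis and Evans [7] that is simulated in [10].

Kojevnikov [13] proves consistency of block and dependent wild bootstraps on networks under growth conditions on the graph. Normal approximations under local dependence are given by Chen and Shao [6], Janisch [11] and, with self-normalization, Cai, Shao and Zhang [5]. These results all leave a positive error in the level. Park and Jung [16] study minimax problems for weighted covariances on dependency graphs with unknown means. Our lower bound holds with all the means known.

For a scalar mean of independent bounded observations, Romano and Wolf [17] constructed conservative intervals of asymptotically optimal length; see [15] for recent work. The closest result to ours is in [14], where a leave-one-out construction gives a randomized interval with exact coverage and optimal asymptotic length in that scalar, independent setting. Here we treat dependence, vectors and processes, and we calibrate all statistics at once.

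The proof uses Stein's identity for locally dependent sums [19] along a Gaussian interpolation, as in the generator method of Barbour [3]. Usually one bounds the expectation of the remainder. In our setting the remainder is a known function of the data, so it can be added to the resampling law, and what must be proved is that this law stays nonnegative. Building similar tests from unbiased estimators of zero goes back to Wijsman [21]; see also Hoeffding [9]. Conditioning on an estimator perturbed by Gaussian noise is used by Barber and Janson [2] to obtain approximate exchangeability in parametric models.

Section 2 introduces the operator and two moment bounds. The general theorem is proved in Section 3 and applied to the bootstrap in Section 4. Section 5 treats denser graphs.

## 2. Notation

The letters $c,C$ denote positive absolute constants which may change from line to line. For vectors, matrices and tensors, $\langle\cdot,\cdot\rangle$ and $|\cdot|$ are the Euclidean inner product and norm of the entries. We write $\mathbb B$ for the closed unit ball of $\mathbb R^m$ and $\varphi_\Gamma$ for the density of $N(0,\Gamma)$. The radial projection of $y$ onto the ball $L\mathbb B$ is denoted by $[y]_L$. This map is 1-Lipschitz, and $[[y]_{L'}]_L=[y]_L$ for $L\le L'$.

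### 2.1. Dependency graphs

A graph $G$ on $\{1,\dots,n\}$ is a dependency graph for $X=(X_1,\dots,X_n)$ if any two disjoint sets of vertices with no edge between them index independent families. Write $i\sim j$ when $i$ and $j$ are adjacent *or equal*, and put $N_i=\{j:j\sim i\}$. Throughout,
$$|N_i|\le\gamma\le n,\qquad n_2=\sum_i|N_i|\le n\gamma .$$

Call an ordered triple $(i,j,k)$ connected if at least two of $i\sim j$, $j\sim k$, $i\sim k$ hold. There are at most $3\gamma n_2$ connected triples, and a given vertex occurs in at most $9\gamma^2$ of them.

### 2.2. An operator computed from the data

For $x\in\mathbb B^n$, let $x^i$ be obtained by setting $x_j=0$ for all $j\in N_i$. For bounded measurable $f:\mathbb B^n\to\mathbb R^m$ define
$$\mathcal Af(x)=\sum_i\langle x_i,f(x^i)\rangle .$$
Since $X_i$ is independent of $X^i$,
$$E\,\mathcal Af(X)=0\qquad\text{whenever all }EX_i=0. \tag{2.1}$$

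We use the sum and its standard covariance estimator,
$$S=\sum_i x_i,\qquad V=\sum_{i\sim j}x_i\otimes x_j,$$
together with $d_i=S(x)-S(x^i)$, $e_i=V(x)-V(x^i)$ and
$$T=(T',T''),\qquad T'=\sum_i x_i\otimes d_i\otimes d_i,\qquad T''=\sum_i x_i\otimes e_i .$$
Note that $\sum_i x_i\otimes d_i=V$. Each of $T',T''$ is a sum of $x_i\otimes x_j\otimes x_k$ over a set of connected triples. Hence
$$|d_i|\le\gamma,\qquad |e_i|\le2\gamma^2,\qquad |T(x)-T(x^i)|\le18\gamma^3. \tag{2.2}$$
If the $X_i$ have a common mean $\mu$, then
$$EV=\operatorname{Cov}(S)+n_2\,\mu\otimes\mu . \tag{2.3}$$
Thus $EV$ is positive semidefinite, although $V$ need not be.

### 2.3. Moments

We use the following result of Féray, Méliot and Nikeghbali [8, Chapter 9]. For real variables bounded by $A$ with dependency graph $G$, the cumulants of the sum satisfy
$$|\kappa_k|\le2^{k-1}k^{k-2}n\gamma^{k-1}A^k .$$
The next lemma is a quantitative form of an idea of Janson [12]: control of the high cumulants also controls the third.

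**Lemma 2.1.** *Let the $X_i$ be real and centered, with $|X_i|\le2$ and dependency graph $G$. Put $\sigma^2=\operatorname{Var}S$. Then*
$$|\kappa_k|\le k!\,C^kn\gamma^{k-1}\quad(k\ge2),\qquad |\kappa_3|\le C\sigma\sqrt{n\gamma^3}.$$

*Proof.* The first bound follows from $k^k\le k!\,e^k$. So the cumulant series converges to $\log Ee^{tS}$ for $|t|\le c/\gamma$. This function is convex, and therefore, after decreasing $c$,
$$0\le\sigma^2+\kappa_3t+Cn\gamma^3t^2,\qquad |t|\le c/\gamma .$$
Since $\sigma^2\le4n\gamma$, we may take $t=\pm c\sigma/(2\sqrt{n\gamma^3})$. The case $\sigma=0$ is trivial. ∎

**Lemma 2.2.** *Let $X\in\mathbb B^n$ have dependency graph $G$ and common mean $\mu$, and let $\tau^2\ge\max\{\gamma^2,|EV|\}$. Then*
$$E|V-EV|^2\le4n\gamma^3,\qquad E|T|^2\le Cm^3n\gamma^3\tau^2 .$$

*Proof.* There are at most $n\gamma$ terms in $V$. Each has norm at most one and is independent of all but at most $4\gamma^2$ terms. This gives the first bound. The same count for triples gives $E|T-ET|^2\le Cn\gamma^5\le Cn\gamma^3\tau^2$.

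It remains to bound $ET$. By (2.3), both $|\operatorname{Cov}S|$ and $n_2|\mu|^2$ are at most $\tau^2$. Centering the observations changes each term of $ET$ by at most $C|\mu|$, and so changes $ET$ by at most
$$C\gamma n_2|\mu|\le C\tau\sqrt{n\gamma^3}.$$
We may therefore suppose that the $X_i$ are centered and bounded by 2. Independence of $X_i$ and $X^i$ then gives
$$ET''=E(S\otimes V),\qquad ES^{\otimes3}=\sum_iE\,X_i\otimes(d_i\otimes S+S\otimes d_i)-ET' .$$
Thus $|ET'|\le|ES^{\otimes3}|+2|E(S\otimes V)|$. By the Cauchy–Schwarz inequality,
$$|E(S\otimes V)|=|E(S\otimes(V-EV))|\le C\sqrt m\,\tau\sqrt{n\gamma^3}.$$
Lemma 2.1 bounds $|E\langle u,S\rangle^3|$ by $C\tau\sqrt{n\gamma^3}$ for every unit vector $u$. By polarization a bound of the same form holds for each of the $m^3$ entries of $ES^{\otimes3}$. ∎

## 3. An exact Gaussian representation using Stein's method

The procedure has one parameter $r$, the smallest scale at which we want to resolve the sum. The usual choice is $r=\sqrt n$.

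**Theorem 3.1.** *Let $m\ge1$ and $0<r\le\sqrt{n\gamma}$, and put*
$$h=(n\gamma^3/r^4)^{1/40}.$$
*There is a Markov kernel, depending only on $G,\gamma,m,r$, which takes $x\in\mathbb B^n$ to a positive definite matrix $\Sigma^*$ and a vector $\xi^*\in\mathbb R^m$, and has the following properties for every random $X\in\mathbb B^n$ with dependency graph $G$.*

*(i) If $EX_i=0$ for all $i$, then the conditional law of $\xi^*$ given $\Sigma^*$ is exactly $N(0,\Sigma^*)$.*

*(ii) Suppose that the $X_i$ have a common mean, zero or not, and that $m\le1/h$. Put $\tau^2=r^2+|EV|$ and $L=\tau/(2h)$. With probability at least $1-Ch$,*
$$|\Sigma^*-EV|\le Ch\tau^2,\qquad \big|[\xi^*]_L-[S]_L\big|\le C\sqrt h\,\tau .$$

**Remarks.** Part (i) needs no restriction on $\gamma$ or $m$, no lower bound on the variance and no equality of the marginal laws. If $h$ is small and $|S|\le L/2$, the last bound in (ii) holds without the projections.

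Randomization cannot be avoided, since a nonrandomized test has rejection probability 0 or 1 when $X\equiv0$. Some restriction on the tails is also necessary, by Bahadur and Savage [1].

The exponent $1/40$ has not been optimized. The kernel is explicit, but we do not claim that it is practical.

The rest of this section proves the theorem. The *default output* is $\Sigma^*=r^2I$ together with an independent $\xi^*\sim N(0,r^2I)$. If $m>1/h$, or if $h$ exceeds a small absolute constant $h_0$, we always return the default. Then (i) holds, and (ii) is vacuous for large $C$. From now on $m\le1/h$ and $h\le h_0$. Since $r^2\le n\gamma$, we have
$$\gamma/r\le h^{20}. \tag{3.1}$$

### 3.1. A path of Gaussian kernels

Put $R=(r^4+|V|^2)^{1/2}$. Let $U$ and $W$ be independent standard Gaussian elements of $\mathbb R$ and of the Euclidean space of symmetric $m\times m$ matrices. Define a noisy scale and a noisy covariance by
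$$s^2=Re^{h^2U},\qquad \Omega=V+s^2(h^2I+h^9W). \tag{3.2}$$
Write $\omega=(s,\Omega)$. Let $g(x,\omega)$ be its density with respect to $d\omega=d(\log s^2)\,d\Omega$. We use only those $\omega$ that lie in
$$\mathcal K=\{\omega:\ s\ge r/2,\quad \tfrac12h^2s^2I\preceq\Omega\preceq4s^2I\}.$$
This set does not depend on $x$. For $\omega\in\mathcal K$ and $0\le\rho\le1$ put
$$\Gamma=\Gamma_\rho=(1-\rho^2)\Omega+\rho^2h^2s^2I\ \succeq\ \tfrac12h^2s^2I .$$

Now hold $\omega$, $\rho$ and $y\in\mathbb R^m$ fixed, and regard $U$ and $W$ as the functions of $x$ determined by (3.2). Define further functions of $x$ by
$$Y=\frac{T}{h^{17}s^3},\qquad Z=\Gamma^{-1/2}(y-\rho S),\qquad v=\Gamma^{-1/2}Z,$$
$$H_\rho(x;\omega,y)=g(x,\omega)\,e^{-|Y|^2/2}\,\varphi_\Gamma(y-\rho S).$$
As a function of $y$, the kernel $H_0$ is a multiple of the $N(0,\Omega)$ density, while $H_1$ is concentrated near $S$. Setting
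$$\zeta^2=m+U^2+|W|^2+|Y|^2+|Z|^2,$$
we see that $H_\rho$ is $e^{-\zeta^2/2}$ times a factor that does not depend on $x$.

The next lemma compares the derivative along the path with a function in the range of $\mathcal A$. It holds at every data point.

**Lemma 3.1.** *Let $\Delta_\rho=\mathcal A(vH_\rho)-\partial_\rho H_\rho$. There is an absolute constant $C_1$ such that, for all $x\in\mathbb B^n$, $\omega\in\mathcal K$, $\rho\in[0,1]$ and $y\in\mathbb R^m$,*
$$|\Delta_\rho|\le C_1h\,e^{C_1h^2\zeta}H_\rho .$$

*Proof.* The constants in $O(\cdot)$ below are absolute. Put $q=\gamma/(rh^6)$, so that $q\le h^{14}$ by (3.1). As a function of $V$, $\log R$ has gradient $V/R^2$, of norm at most $r^{-2}$, and Hessian of operator norm at most $r^{-4}$. By (2.2) and $s\ge r/2$, replacing $x$ by $x^i$ changes
$$\begin{aligned}
Z&\quad\text{by}\quad z_i=\rho\Gamma^{-1/2}d_i=O(q),\\
W&\quad\text{by}\quad e_i/(h^9s^2)=O(q^2),\\
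U&\quad\text{by}\quad \langle V,e_i\rangle/(h^2R^2)+O(q^3)=O(q^2),\\
Y&\quad\text{by}\quad O(q^3).
\end{aligned}$$
Define
$$M=\frac W{h^9s^2}+\frac{UV}{h^2R^2},\qquad \ell_i=\langle Z,z_i\rangle,\qquad \ell_i'=\tfrac12|z_i|^2+\langle M,e_i\rangle .$$
Then $\ell_i=O(q\zeta)$ and $\ell_i'=O(q^2\zeta)$. Since $\zeta\ge1$, Taylor expansion gives
$$\begin{aligned}
\frac{H_\rho(x^i)}{H_\rho(x)}&=\exp\{-\ell_i-\ell_i'+O(q^3\zeta)\}\\
&=1-\ell_i+\big(\tfrac12\ell_i^2-\ell_i'\big)+O(q^3\zeta^3e^{Cq\zeta}).
\end{aligned}$$

Multiply this by $\langle x_i,v(x^i)\rangle=\langle\Gamma^{-1/2}x_i,Z+z_i\rangle$ and sum over $i$. For the remainder, note that
$$q^3\sum_i|\Gamma^{-1/2}x_i|\le \frac{Cnq^3}{hr}=Ch^{21}.$$
Writing $Q=v\otimes v-\Gamma^{-1}$, we obtain
$$\begin{aligned}
\frac{\mathcal A(vH_\rho)}{H_\rho}={}&\langle S,v\rangle-\rho\langle V,Q\rangle
+\rho^2\big\langle T',\tfrac12v\otimes Q-\Gamma^{-1}\otimes v\big\rangle\\
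&-\langle T'',v\otimes M\rangle+O(h^{21}\zeta^4e^{Cq\zeta}).
\end{aligned} \tag{3.3}$$
On the other hand $\partial_\rho\Gamma=-2\rho(V+h^9s^2W)$, and differentiating the Gaussian density gives
$$\frac{\partial_\rho H_\rho}{H_\rho}=\langle S,v\rangle-\rho\langle V+h^9s^2W,Q\rangle . \tag{3.4}$$

Using $1/R=e^{h^2U}/s^2$ for the bound on $M$, we have
$$|v|\le\frac{C\zeta}{hs},\qquad |Q|+|\Gamma^{-1}|\le\frac{C\zeta^2}{h^2s^2},\qquad |M|\le\frac{2\zeta e^{h^2\zeta}}{h^9s^2},\qquad |T|\le h^{17}s^3\zeta .$$
Subtracting (3.4) from (3.3) therefore yields
$$\frac{|\Delta_\rho|}{H_\rho}\le C\big(h^7\zeta^3+h^{14}\zeta^4+h^7\zeta^3e^{h^2\zeta}+h^{21}\zeta^4e^{Cq\zeta}\big).$$
The assertion follows from $(h^2\zeta)^k\le k!\,e^{h^2\zeta}$. ∎

Put $\beta=C_1e^{8C_1}h$, and take $h_0$ so small that $\beta\le1/2$. The part of the remainder that exceeds $\beta H_\rho$ is measured by
$$\eta(x,\omega)=\int_0^1\!\!\int(|\Delta_\rho|-\beta H_\rho)_+\,dy\,d\rho .$$

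**Lemma 3.2.** *For every $x\in\mathbb B^n$, $\ \int_{\mathcal K}\eta(x,\omega)\,d\omega\le\beta e^{-5/h^4}$.*

*Proof.* By Lemma 3.1 the integrand vanishes unless $\zeta>8/h^2$. In that case, for small $h_0$,
$$C_1h^2\zeta\le\zeta^2/8\le\zeta^2/4-8/h^4 .$$
For fixed $x$ and $\rho$, the measure $g\,\varphi_\Gamma(y-\rho S)\,dy\,d\omega$ on $\mathcal K\times\mathbb R^m$, written in the variables $(U,W,Z)$, is a restriction of the standard Gaussian measure in dimension at most $3m^2$. The factor $e^{-|Y|^2/2}$ in $H_\rho$ absorbs $e^{|Y|^2/4}$. Hence
$$\int_{\mathcal K}\eta\,d\omega\le C_1h\,e^{-8/h^4}e^{m/4}2^{3m^2/2}\le\beta e^{2m^2-8/h^4}.$$
Now use $m\le1/h$. ∎

### 3.2. The procedure

To absorb $\eta$ we divide $\mathbb R^m$ into cells whose Gaussian masses are not too small. Fix a maximal $h$-separated set $\{c_j\}$ in $h^{-1}\mathbb B$. Let $A_j=A_j(s)$ consist of those $y$ for which $c_j$ is the nearest of these points to $[y/s]_{1/h}$, with ties broken by index. By maximality,
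$$\big|[y]_{s/h}-[y']_{s/h}\big|\le2hs\qquad(y,y'\in A_j). \tag{3.5}$$

The cell $A_j$ contains the open ball of radius $hs/2$ about $sc_j$. So it contains an open cube of side $hs/\sqrt m$ on which $|y|\le2s/h$. For $\omega\in\mathcal K$ and small $h_0$ it follows that
$$p_j(\omega):=\int_{A_j}\varphi_\Omega(y)\,dy\ge\Big(\frac h{\sqrt{8\pi m}}\Big)^me^{-4/h^4}\ge e^{-5/h^4}. \tag{3.6}$$

For $\omega\in\mathcal K$ define
$$\begin{aligned}
D_j(x,\omega)&=\int_0^1(1-\beta-\beta\rho)\int_{A_j}\mathcal A(vH_\rho)\,dy\,d\rho,\\
\pi(x,\omega)&=(1-\beta)\,g\,e^{-|Y|^2/2}+e^{5/h^4}\eta,\\
w_j(x,\omega)&=\pi(x,\omega)\,p_j(\omega)+D_j(x,\omega).
\end{aligned}$$

**Lemma 3.3.** *For every $x\in\mathbb B^n$ and $\omega\in\mathcal K$,*
$$w_j(x,\omega)\ge(1-2\beta)\int_{A_j}H_1\,dy\ge0. \tag{3.7}$$
*Moreover $\int_{\mathcal K}\sum_jw_j(x,\omega)\,d\omega\le1$.*

*Proof.* Integration by parts gives
$$\int_0^1(1-\beta-\beta\rho)\,\partial_\rho H_\rho\,d\rho=(1-2\beta)H_1-(1-\beta)H_0+\beta\int_0^1H_\rho\,d\rho .$$
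Since $0\le1-\beta-\beta\rho\le1$, the definition of $\eta$ implies
$$D_j\ge(1-2\beta)\int_{A_j}H_1\,dy-(1-\beta)\,g\,e^{-|Y|^2/2}p_j-\eta .$$
Together with (3.6), this proves (3.7).

Next, $\int vH_\rho\,dy=0$ at every data point, and in particular at each $x^i$. So $\sum_jD_j=0$ and $\sum_jw_j=\pi$. By Lemma 3.2, $\int_{\mathcal K}\pi\,d\omega\le(1-\beta)+\beta=1$. ∎

The following is therefore a Markov kernel.

> **Sampling $(\Sigma^*,\xi^*)$ given $x$**
>
> - Draw $(\omega,j)$ from the subprobability density $w_j(x,\omega)$.
> - Set $\Sigma^*=\Omega$, and draw $\xi^*$ from $N(0,\Omega)$ conditioned on $A_j$.
> - With the remaining probability, return the default output.

### 3.3. Proof of Theorem 3.1

*Exactness.* For fixed $\omega$ and $j$, the function $D_j(\cdot,\omega)$ has the form $\mathcal Af$ with $f$ bounded. If the $X_i$ are centered, (2.1) gives
$$Ew_j(X,\omega)=\bar\pi(\omega)p_j(\omega),\qquad\text{where }\bar\pi(\omega)=E\pi(X,\omega).$$
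For bounded measurable $\psi$, summing over the cells yields
$$\begin{aligned}
E\psi(\Sigma^*,\xi^*)={}&\int_{\mathcal K}\bar\pi(\omega)\int\psi(\Omega,y)\varphi_\Omega(y)\,dy\,d\omega\\
&+\Big(1-\int_{\mathcal K}\bar\pi\,d\omega\Big)\int\psi(r^2I,y)\varphi_{r^2I}(y)\,dy .
\end{aligned}$$
This is (i).

*Accuracy.* Consider the following auxiliary draw. Take independent standard Gaussian $U,W,Z$, independent of $X$. Define $\omega$ by (3.2), put $y=S+hsZ$, and let $A_j$ be the cell containing $y$. Accept with probability
$$(1-2\beta)\,\mathbf 1_{\mathcal K}(\omega)\,e^{-|Y|^2/2}.$$
The accepted pair $(\omega,j)$ has the density that appears as the lower bound in (3.7). So we can couple this draw with our procedure in such a way that they select the same $(\omega,j)$ upon acceptance.

By Lemma 2.2, Chebyshev's inequality and $m\le1/h$, the event
$$\mathcal E=\{|V-EV|\le h^3r^2,\quad |U|\le h^{-1},\quad |W|\le h^{-2},\quad |Z|^2\le2/h\}$$
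has probability at least $1-Ch$. On $\mathcal E$, for small $h_0$, we have $\tau/2\le s\le2\tau$ and $\max\{r^2,|V|\}\le2s^2$. Since $EV\succeq0$,
$$(h^2-2h^3-h^7)s^2I\preceq\Omega\preceq(2+h^2+h^7)s^2I .$$
Thus $\omega\in\mathcal K$ on $\mathcal E$. By Lemma 2.2 again, the probability that $\mathcal E$ occurs and the draw is rejected is at most
$$2\beta+\frac{C\,E|T|^2}{h^{34}\tau^6}\le2\beta+Cm^3h^6\le Ch .$$

Suppose that $\mathcal E$ occurs and the draw is accepted. Then
$$|\Sigma^*-EV|\le h^3r^2+s^2(h^2\sqrt m+h^7)\le Ch\tau^2 .$$
Also $\xi^*$ and $y$ lie in the same cell, and $L\le s/h$. So (3.5) gives
$$\big|[\xi^*]_L-[S]_L\big|\le2hs+hs|Z|\le C\sqrt h\,\tau .$$
This proves (ii). ∎

## 4. Applications to the bootstrap

### 4.1. Bootstrap of the mean

Take $r=\sqrt n$. After computing $(\Sigma^*,\xi^*)$, draw replicates $\xi_1,\xi_2,\dots$ independently from $N(0,\Sigma^*)$. Let $P^*$ denote probability over the replicates alone. For a measurable statistic $\psi:\mathbb R^m\to\mathbb R$, write $\psi_n(y)=\psi(y/\sqrt n)$ and put
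$$p^*=P^*\{\psi_n(\xi_1)>\psi_n(\xi^*)\}+U_0\,P^*\{\psi_n(\xi_1)=\psi_n(\xi^*)\},$$
where $U_0$ is an independent uniform variable on $(0,1)$.

**Proposition 4.1.** *Let $X\in\mathbb B^n$ have dependency graph $G$ and common mean $\mu$.*

*(a) If $\mu=0$, then $\xi^*,\xi_1,\xi_2,\dots$ are exchangeable and $p^*$ is exactly uniform.*

*For the next two statements consider a sequence of problems with $m$ fixed, $\gamma=o(n^{1/3})$ and $\operatorname{Cov}(S)/n\to\Sigma_\infty$.*

*(b) Suppose that $\mu=O(n^{-1/2})$, that $\psi$ is continuous, and that its distribution function $F$ under $N(0,\Sigma_\infty)$ is continuous. Then*
$$p^*=1-F(\psi(S/\sqrt n))+o_P(1).$$

*(c) If $\sqrt n|\mu|\to\infty$ and $\psi$ is a norm, then $p^*\to0$ in probability.*

**Remark.** Part (b) says that $p^*$ agrees to first order with the Gaussian $p$-value that uses the true limiting covariance. If $\mu$ is unknown, apply the test to $(X_i-\mu_0)/2$ and retain those $\mu_0\in\mathbb B$ for which $p^*>\alpha$. This confidence set need not be convex, but its coverage is exactly $1-\alpha$.

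*Proof.* In (a), the vectors $\xi^*,\xi_1,\dots$ are independent and identically distributed given $\Sigma^*$, by Theorem 3.1(i). Both claims follow.

In (b), (2.3) gives $EV/n\to\Sigma_\infty$, so $\tau\asymp\sqrt n$. Also $S=O_P(\sqrt n)$ and $h\to0$. Theorem 3.1(ii) then gives $\Sigma^*/n\to\Sigma_\infty$ and $(\xi^*-S)/\sqrt n\to0$ in probability. The conditional distribution function of $\psi_n(\xi_1)$ therefore converges uniformly to $F$ in probability, while $\psi_n(\xi^*)-\psi_n(S)=o_P(1)$.

In (c), $\tau^2=O(n+n\gamma|\mu|^2)=o(n^2|\mu|^2)$, so $|S|/\tau\to\infty$ in probability. Since $L/\tau\to\infty$, also $|\xi^*|/\tau\to\infty$ in probability. The replicates are $O_P(\tau)$. ∎

### 4.2. Bootstrap of the empirical process

Now let the $X_i$ take values in a measurable space, and let $P$ be the hypothesized marginal law. Let $\mathcal F$ be a class of measurable functions with values in $[0,1]$, totally bounded for a semimetric $\varrho$. Put
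$$\nu_n(f)=n^{-1/2}\sum_i(f(X_i)-Pf).$$
The process is asymptotically equicontinuous if $\sup_{\varrho(f,f')\le\delta_n}|\nu_n(f)-\nu_n(f')|\to0$ in probability whenever $\delta_n\to0$. Outer probabilities and expectations are used where needed, as in [20].

**Theorem 4.1.** *Let $G_n$ be graphs with $\gamma_n=o(n^{1/3})$. There are randomized procedures, depending only on $P,\mathcal F,\varrho$ and $G_n$, that produce a covariance function $\Sigma_n^*$ and a process $\nu_n^*$ on $\mathcal F$ with the following properties. Suppose that the $X_i$ have dependency graph $G_n$ and a common marginal law $Q_n$.*

*(i) If $Q_n=P$, then for every $n$ the process $\nu_n^*$ is, given $\Sigma_n^*$, exactly centered Gaussian with covariance $\Sigma_n^*$.*

*(ii) If $\nu_n$ is asymptotically equicontinuous and $\sup_{n,f}E\nu_n(f)^2<\infty$, then $\sup_f|\nu_n^*(f)-\nu_n(f)|\to0$ in probability.*

*(iii) If the hypotheses of (i) and (ii) both hold, then the bounded Lipschitz distance between the law of $\nu_n$ and the centered Gaussian law with covariance $\Sigma_n^*$ tends to zero in probability.*

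*Proof.* Take $r=\sqrt n$, so that $h\to0$. Choose nets $f_1,\dots,f_m$ in $\mathcal F$ whose mesh tends to zero so slowly that $m\le\max\{1,h^{-1/4}\}$. Let $f_{k(f)}$ be a net point nearest to $f$. Apply Theorem 3.1 to the vectors
$$m^{-1/2}\big(f_k(X_i)-Pf_k\big)_{k\le m}\in\mathbb B,$$
and set
$$\nu_n^*(f)=\sqrt{m/n}\;\xi^*_{k(f)},\qquad \Sigma_n^*(f,f')=(m/n)\,\Sigma^*_{k(f),k(f')}.$$
Part (i) is immediate.

Under the hypotheses of (ii), $|EV|\le\operatorname{tr}EV\le E|S|^2=O(n)$. Hence $\tau\asymp\sqrt n$ and $S=O_P(\sqrt n)$, and Theorem 3.1(ii) gives
$$\sup_f|\nu_n^*(f)-\nu_n(f_{k(f)})|=O_P(\sqrt{mh}).$$
Equicontinuity completes the proof of (ii).

For (iii), use the operator norm inequality $\|A^{1/2}-B^{1/2}\|\le\|A-B\|^{1/2}$ for positive semidefinite matrices. Generate $N(0,\Sigma^*)$ and $N(0,EV)$ from the same standard Gaussian vector. The corresponding processes then have conditional mean uniform distance $O_P(m\sqrt h)=o_P(1)$. Thus the conditional law of $\nu_n^*$ is within $o_P(1)$ of a deterministic law. By (i), its unconditional law is within $o(1)$ of that deterministic law, and by (ii) so is the law of $\nu_n$. ∎

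As in Proposition 4.1(a), every statistic of $\nu_n^*$ has an exactly uniform bootstrap $p$-value when $Q_n=P$. We check the hypotheses of (ii) in two cases, both with $Q_n=P$.

**Example 4.1.** Let $\gamma$ be bounded, let $\mathcal F$ be any $P$-Donsker class with values in $[0,1]$, and let $\varrho(f,f')^2=\operatorname{Var}_P(f-f')$. Then $E\nu_n(f)^2\le\gamma$. A proper coloring splits the sample into at most $\gamma$ subsamples, each of them i.i.d. Those of size less than $n^{1/4}$ contribute $o(1)$ uniformly, and each of the others is asymptotically equicontinuous. So the theorem applies on every sequence of graphs of bounded degree.

**Example 4.2.** Let $P$ be a continuous law on $\mathbb R$ and let $\mathcal F$ consist of the indicators of half-lines $(-\infty,t]$, with $\varrho(f,f')=P|f-f'|$. Suppose that $\gamma=o(n^{1/3})$ and that $\operatorname{Var}\nu_n(\mathbf 1_I)\le K\,P(I)$ for all intervals $I$. In this example the constants may depend on $K$. We may take $P$ uniform on $[0,1]$.

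For an interval $I$ of length $l$, write $\nu=\nu_n(\mathbf 1_I)$. A joint cumulant of $k$ of the indicators is at most $C_kl$ in modulus, and it vanishes unless their indices form a connected set. Hence $|\kappa_k(\nu)|\le C_k\gamma^{k-1}n^{1-k/2}l$. It follows that $E\nu^4\le Cl$ and $\kappa_3^2\le E\nu^2\,E\nu^4\le Cl^2$. Therefore
$$E\nu^6=\kappa_6+15\kappa_4\kappa_2+10\kappa_3^2+15\kappa_2^3\le C(l^2+n^{-1/3}l).$$

Let $M_j$ be the largest absolute increment over the dyadic intervals of length $2^{-j}$, and let $J=\lceil\log_2n\rceil$. Then $EM_j\le C(2^{-j}+n^{-1/3})^{1/6}$, so
$$\sum_{j=k}^JEM_j\le C(2^{-k/6}+n^{-1/18}\log n).$$
By monotonicity, increments within an interval of level $J$ are at most $M_J+n^{-1/2}$. This proves equicontinuity. Under the stated variance condition we therefore obtain an exact bootstrap version of the Kolmogorov–Smirnov test for every $\gamma=o(n^{1/3})$.

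## 5. Denser dependency graphs

We now allow any method of estimating the law of the sum. Let $\mathcal P(G,r)$ be the set of laws on $[-1,1]^n$ with dependency graph $G$, a common mean and $\operatorname{Var}S\ge r^2$. Put
$$\mathcal R(G,r)=\inf_{\widehat F}\ \sup_{\mathcal P(G,r)}E\sup_t\big|\widehat F(t)-P(S-ES\le t)\big|,$$
where $\widehat F$ ranges over all randomized estimators, which may use $G$ and $r$.

**Theorem 5.1.** *There are absolute constants $c_0,c,C>0$ such that, if $4\le\gamma\le n$ and $0<r^2\le c_0n\gamma$, then*
$$c\min\Big\{1,\frac{\sqrt{n\gamma^3}}{r^2}\Big\}\le\max_G\mathcal R(G,r)\le C\min\Big\{1,\frac{\sqrt{n\gamma^3}}{r^2}\Big\}.$$
*The maximum is over graphs on $n$ vertices with all $|N_i|\le\gamma$. The lower bound remains true if the mean is known to be zero and $\operatorname{Var}S\le5r^2$.*

**Remark.** Take $r^2=n$ and $n\le\operatorname{Var}S\le 5n$. The two conclusions of Theorem 3.1, with any errors tending to zero, make $N(0,\Sigma^*)$ uniformly consistent for the law of a centered $S$. So the condition $\gamma=o(n^{1/3})$ cannot be weakened for general graphs, although particular graphs may allow larger neighborhoods.

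The obstruction is not a failure of Gaussianity. By Janson's theorem [12], these sums are asymptotically normal whenever $\gamma\le n^{1/2-\delta}$ for some fixed $\delta>0$.

*Proof of the upper bound.* Let $\sigma^2=\operatorname{Var}S$ and $\varepsilon=\sqrt{n\gamma^3}/\sigma^2$. Since $\sigma^2\le n\gamma$, we have $\gamma/\sigma\le\varepsilon$. Lemma 2.1 then gives
$$|\kappa_k|/\sigma^k\le k!\,(C\varepsilon)^{k-2}\qquad(k\ge3).$$
A standardized variable whose cumulants satisfy $|\kappa_k|\le k!\,a^{k-2}$ for all $k\ge3$ is within $Ca$ of $N(0,1)$ in Kolmogorov distance [18, Chapter 2]. Thus $S-ES$ is within $C\varepsilon$ of $N(0,\sigma^2)$.

Let $\widehat V=\sum_{i\sim j}(X_i-\bar X)(X_j-\bar X)$. This is unchanged by centering the $X_i$, after which
$$\widehat V=V-2\bar X\sum_i|N_i|X_i+n_2\bar X^2 .$$
Here $E\bar X^2\le\gamma/n$ and $E(\sum_i|N_i|X_i)^2\le n\gamma^3$. With the variance bound of Lemma 2.2, this gives
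$$E|\widehat V-\sigma^2|\le C\sqrt{n\gamma^3}+3\gamma^2\le C\varepsilon\sigma^2 .$$
The estimator $N(0,\max\{\widehat V,0\})$ therefore has risk at most $C\varepsilon$. ∎

*Proof of the lower bound.* The argument has three steps.

**Step 1: The graph and the field.** Put $b=\lfloor\gamma/4\rfloor$, and let $k$ be the largest even integer not exceeding $n/b$. Then $k\ge4$, $b\asymp\gamma$ and $k\asymp n/\gamma$.

Choose a connected 3-regular graph $G_0$ on $k$ vertices whose nonzero Laplacian eigenvalues exceed an absolute positive constant. For large even $k$ such graphs exist by [4] and Cheeger's inequality. For the remaining values any connected 3-regular graph will do.

To form $G$, replace each vertex of $G_0$ by a block of $b$ vertices, and join two vertices when their blocks are equal or adjacent. Then $|N_i|\le4b\le\gamma$. The remaining $n-bk$ vertices are isolated and carry the value zero.

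Orient the edges of $G_0$, and let $\partial$ be its signed vertex–edge incidence matrix, so that $\partial\partial^{\mathsf T}$ is the Laplacian. Let the edge variables $Z_e$ be independent with density $f(z)\propto(1-z^2)^4$ on $[-1,1]$. Let the vertex variables $W_u$ be independent standard normal, independent of $Z$. The field $\partial Z$ is that of [7] and [10]. Its coordinates are bounded by 3 and sum to zero. Put
$$Y^\theta=\partial Z+\sqrt\theta\,W .$$
Give every vertex in block $u$ the value $[Y_u^\theta/4]_1$, and call the resulting law $P_\theta$. It is symmetric and has dependency graph $G$.

**Step 2: The sum is sensitive to $\theta$.** We can write
$$S=\frac b4\Big(\sqrt\theta\sum_uW_u+\sum_u\epsilon_u\Big),\qquad \epsilon_u=[Y_u^\theta]_4-Y_u^\theta .$$
The $\epsilon_u$ are centered, have dependency graph $G_0$, and satisfy
$$|\epsilon_u|\le(\sqrt\theta\,|W_u|-1)_+\le\theta W_u^2 .$$
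So $\operatorname{Var}\sum_u\epsilon_u\le12k\theta^2$, and $4S/(b\sqrt{k\theta})$ is within $\sqrt{12\theta}$ of a standard normal variable in $L^2$.

Let $\theta_0=32r^2/(b^2k)$, which has order $r^2/(n\gamma)$. If $c_0$ is small enough, then $r^2\le\operatorname{Var}S\le5r^2$ for all $\theta\in[\theta_0,2\theta_0]$. Write $\Phi$ for the standard normal distribution function. Since $\Phi(1/\sqrt2)-\Phi(1/2)>0.06$, we may also arrange that
$$P_{\theta_0}(S\le r)-P_{2\theta_0}(S\le r)\ge1/20. \tag{5.1}$$

**Step 3: The data carry little information about $\theta$.** Let $F=\partial^{\mathsf T}(\partial\partial^{\mathsf T})^+W$, where $+$ denotes the pseudoinverse. Then $W=\bar W\mathbf 1+\partial F$, and $F$ is independent of $\bar W$. The nonzero eigenvalues of $\Lambda=\operatorname{Cov}F$ are the reciprocals of those of the Laplacian, so $|\Lambda|\le C\sqrt k$.

The data are a fixed function of the two independent variables $\sqrt\theta\,\bar W$ and $Z+\sqrt\theta F$. Let $p_\theta$ be the density of the second, and let $p_0$ be the product density of $Z$. Gaussian integration by parts gives
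$$\frac{d}{d\theta}p_\theta(z)=\tfrac12E\big\langle\Lambda,\nabla^2p_0(z-\sqrt\theta F)\big\rangle .$$
Consequently
$$\Big\|\frac{d}{d\theta}p_\theta\Big\|_1\le\frac12E\Big|\sum_e\Lambda_{ee}\frac{f''}f(Z_e)+\sum_{e\ne e'}\Lambda_{ee'}\frac{f'}f(Z_e)\frac{f'}f(Z_{e'})\Big|\le C|\Lambda|\le C\sqrt k .$$
The second inequality follows by computing the second moments of the two sums, because $f'/f$ and $f''/f$ are centered and square integrable under $f$. Adding the contribution of the Gaussian variable $\sqrt\theta\,\bar W$, we obtain, for $\theta,\theta'\in[\theta_0,2\theta_0]$,
$$d_{TV}(P_\theta,P_{\theta'})\le C_2|\theta-\theta'|\,(\theta_0^{-1}+\sqrt k)$$
with an absolute constant $C_2$.

Divide $[\theta_0,2\theta_0]$ into $J=\lceil2C_2(1+\theta_0\sqrt k)\rceil$ equal intervals. The laws at consecutive endpoints are at total variation distance at most $1/2$. By (5.1), for some consecutive pair the values of $P_\theta(S\le r)$ differ by at least $1/(20J)$. Integrating the triangle inequality against the common part of these two laws shows that every estimator has risk at least $1/(80J)$ under one of them. Since $\theta_0\sqrt k\asymp r^2/\sqrt{n\gamma^3}$, the assertion follows. ∎

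## References

[1] Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.*, 27: 1115–1122.

[2] Barber, R. F. and Janson, L. (2022). Testing goodness-of-fit and conditional independence with approximate co-sufficient sampling. *Ann. Statist.*, 50: 2514–2544.

[3] Barbour, A. D. (1990). Stein's method for diffusion approximations. *Probab. Theory Related Fields*, 84: 297–322.

[4] Bollobás, B. (1988). The isoperimetric number of random regular graphs. *European J. Combin.*, 9: 241–244.

[5] Cai, Z.-J., Shao, Q.-M. and Zhang, Z.-S. (2026). Refined Berry–Esseen bounds under local dependence. arXiv:2602.02217.

[6] Chen, L. H. Y. and Shao, Q.-M. (2004). Normal approximation under local dependence. *Ann. Probab.*, 32: 1985–2028.

[7] Diaconis, P. and Evans, S. N. (2002). A different construction of Gaussian fields from Markov chains: Dirichlet covariances. *Ann. Inst. H. Poincaré Probab. Statist.*, 38: 863–878.

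[8] Féray, V., Méliot, P.-L. and Nikeghbali, A. (2016). *Mod-φ Convergence: Normality Zones and Precise Deviations.* Springer.

[9] Hoeffding, W. (1977). Some incomplete and boundedly complete families of distributions. *Ann. Statist.*, 5: 278–291.

[10] Holmes, S. and Reinert, G. (2004). Stein's method for the bootstrap. In *Stein's Method: Expository Lectures and Applications*, IMS Lecture Notes Monogr. Ser., 46: 93–132.

[11] Janisch, M. (2026). A truncated-moment Berry–Esseen bound for dependency graphs. arXiv:2611.36519.

[12] Janson, S. (1988). Normal convergence by higher semiinvariants with applications to sums of dependent random variables and random graphs. *Ann. Probab.*, 16: 305–312.

[13] Kojevnikov, D. (2021). The bootstrap for network dependent processes. arXiv:2101.12312.

[14] *Leave-one-out testing by betting.* Preprint, arXiv:2612.40567.

[15] Ming, J., Ramdas, A., Shen, Y., Wang, R. and Waudby-Smith, I. (2026). A triply efficient finite-sample confidence interval for bounded means. arXiv:2607.18661.

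[16] Park, Y. and Jung, H. (2026). Minimax testing and estimation of weighted covariance on dependency graphs with unknown means. arXiv:2611.36490.

[17] Romano, J. P. and Wolf, M. (2000). Finite sample nonparametric inference and large sample efficiency. *Ann. Statist.*, 28: 756–778.

[18] Saulis, L. and Statulevičius, V. A. (1991). *Limit Theorems for Large Deviations.* Kluwer.

[19] Stein, C. (1986). *Approximate Computation of Expectations.* Institute of Mathematical Statistics.

[20] van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer.

[21] Wijsman, R. A. (1958). Incomplete sufficient statistics and similar tests. *Ann. Math. Statist.*, 29: 1028–1045.
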